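# The energy cost of taming the sign problem in an antisymmetrized neural network layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cancellations in an explicitly antisymmetrized two-layer neural network can be suppressed by moving the network to high frequencies, but high frequencies carry kinetic energy. We determine the lowest energy that is compatible with a subexponential sign problem, allowing arbitrary weights and width. For $n$ free fermions in a convex container, with the envelope optimized as well, the ground state energy is reached to leading order if and only if the container tiles space by translations. In that case polynomial width and polynomial cancellation suffice. For every other convex container, coming within a fixed percentage of the ground state energy forces exponential cancellation. With a Gaussian envelope, polynomial cancellation costs a factor $\log n$ in energy, and the sharp constant is given by the optimal sphere packing density. We also characterize the bounded Fermi seas that can be filled without exponential cancellation, and show that the ground states of large atoms require exponential cancellation for every envelope and every Lipschitz activation function.

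**Keywords:** Fermions, Sign problem, Neural quantum states, Spectral sets, Sphere packing.

## 1 Introduction

A fermionic wave function changes sign when two particles are exchanged. A direct way to impose this on a neural network is to sum the network over all permutations of the particles, with signs. Layers of this kind have given very accurate energies for small systems [3]. For many particles, the sum may be far smaller than its terms.

Abrahamsen and Lin [1] analyzed this sign problem for randomly initialized two-layer networks. They showed that antisymmetrization suppresses the low frequencies of the activation function. Their remedy is to supply high frequencies, through a rough activation function or larger first-layer weights. They left the training regime open.

In a wave function, frequency is momentum. The remedy therefore raises the energy that training is meant to lower. In this paper we ask **how low the energy can be while the sign problem stays under control**.

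The answer is the same for all the usual activation functions, rough or smooth. It is governed by how densely one can place plane waves that are nearly orthogonal with respect to the envelope. For example, fermions in a square or a regular hexagon can be brought to their ground state energy, to leading order, with polynomial cancellation. In a triangle or a disc the cancellation must be exponential (Theorem 3.3).

The main step extracts, from any network with low energy and moderate cancellation, a single Slater determinant of plane waves with the same two properties (Proposition 4.3). The many-body problem then becomes a packing problem for points in $\mathbb R^d$.

### 1.1 Related work

The closest works are [1] and its sequel [2]. From them we take the idea of expanding a neuron in plane-wave determinants, and the overlap kernel of these determinants. The sequel shows that a function with small *anti-symmetric Barron norm* is close to a short sum of determinants. Both papers prove that the overlap kernel is tiny when all frequencies are of order one or smaller. Neither relates cancellation to energy, for which the relevant frequencies are of order $n^{1/d}$. Our results imply that the anti-symmetric Barron norm of large atomic ground states is exponentially large.

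Zweig and Bruna [4] construct functions that require exponentially many Slater determinants. Our obstruction is of another kind, since the ground state in Theorem 3.3 is itself a single determinant. Barron regularity of Schrödinger eigenfunctions is proved in [5], and variational completeness of a determinantal Ansatz in [6].

A set $\Omega$ of finite positive measure is *spectral* if $L^2(\Omega)$ has an orthogonal basis of exponentials. Fuglede [7] conjectured that these are the translational tiles. We use the convex case, which is a theorem. A convex body that tiles by translations also tiles by a lattice [9], and a spectral convex body tiles by translations (Lev and Matolcsi [8, Theorem 1.1]).

The lemmas in Section 5 are variants of known density and weak-limit arguments [10–13], and we include their proofs. The passage from small Gaussian pair interactions to sphere packings appears in [14]. We also use Löwdin's orthogonalization and overlap formulas [15], and Maurey's sampling argument as in [16].

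## 2 Problem setting

Fix $d\ge1$ and let $n\ge3$. An *envelope* is a probability density $\rho$ on $\mathbb R^d$ with $\ell_\rho=(\int|x|^4\rho)^{1/4}<\infty$. Write $g=\sqrt\rho$. The envelope is *regular* if $(1+|x|)\nabla g\in L^2$. As in [1], we consider

$$
\psi_f=g^{\otimes n}\mathcal Af,\qquad \mathcal Af=\frac1{\sqrt{n!}}\sum_{\pi\in S_n}(-1)^\pi\pi(f),\qquad f(x)=\sum_{k=1}^ma_k\,\tau(w^{(k)}\cdot x+b_k),
$$

where $x,w^{(k)}\in(\mathbb R^d)^n$ and $b_k\in\mathbb R$. We allow $a_k\in\mathbb C$. The activation function $\tau$ is $1$-Lipschitz throughout. Unmarked norms of functions are $L^2$ norms.

**Definition 2.1.** The *path norm* of a network and, if $\psi_f\neq0$, its *cancellation exponent* are

$$
\|f\|_{\rm path}=\ell_\rho\sum_{k=1}^m|a_k|\sum_{j=1}^n|w_j^{(k)}|,\qquad S(f)=\log\frac{\|f\|_{\rm path}}{\|\psi_f\|}.
$$

The factor $\ell_\rho$ makes $S$ independent of the unit of length. Apart from it, the path norm is within a factor $\sqrt d$ of the quantity that defines the Barron norm in [2].

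The Xavier and He initializations give path norm $O(\sqrt{mn})$ in expectation. At polynomial width, the controlled sign problem of [1] thus corresponds to $S=O(\log n)$. In general, writing $\|f\|_\rho=\|g^{\otimes n}f\|$, a bound $S(f)\ge cn$ implies

$$
\|\mathcal Af\|_\rho\le e^{-cn/2}\|f\|_\rho\qquad\text{or}\qquad\|f\|_{\rm path}\ge e^{cn/2}\|f\|_\rho .
$$

That is, antisymmetrization loses an exponential factor unless the weights were already exponentially large compared with the output.

The kinetic energy is $\mathcal T(\psi)=\|\nabla\psi\|^2/\|\psi\|^2$, taken to be $\infty$ outside $H^1(\mathbb R^{nd})$. We study

$$
E_\rho(n,s)=\inf\{\mathcal T(\psi_f):S(f)\le s\},
$$

where the infimum is over networks of any width.

For a bounded open convex set $\Omega$, let $E_\Omega(n,s)=\inf_\rho E_\rho(n,s)$, over all envelopes that vanish outside $\Omega$. Here the envelope may depend on $n$. The true ground state energy $E^0_\Omega(n)$ is the sum of the first $n$ Dirichlet eigenvalues of $\Omega$. With $\omega_d$ the volume of the unit ball, Weyl's law gives

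$$
E_\Omega^0(n)\sim c_d|\Omega|^{-2/d}n^{1+2/d},\qquad c_d=\frac d{d+2}\,4\pi^2\omega_d^{-2/d}.\tag{2.1}
$$

## 3 Main results

**Definition 3.1.** An activation function is *standard* if $\tau''$ is a nonzero finite measure. A sequence $s_n$ is *tame* if $C_0\log n\le s_n=o(n)$, where $C_0$ is an absolute constant fixed in Section 6.2.

ReLU, $\tanh$, the sigmoid and softplus are standard. For a finite measure $\mu$, write $\mathfrak F\mu(v)=\int e^{-iv\cdot x}d\mu(x)$.

**Definition 3.2.** Let $\mu$ be a probability measure on $\mathbb R^d$. A set $\Lambda\subset\mathbb R^d$ is *$\delta$-orthogonal* for $\mu$ if $|\mathfrak F\mu(v-v')|\le\delta$ for all distinct $v,v'\in\Lambda$. It is *orthogonal* if this holds with $\delta=0$. Let $N_\mu(L)$ be the largest size of an orthogonal subset of $[0,L]^d$. The *orthogonal volume* of $\mu$ is

$$
V(\mu)=(2\pi)^d\inf_{L>0}N_\mu(L)/L^d .
$$

Since $\mathfrak F\mu$ is continuous and $\mathfrak F\mu(0)=1$, orthogonal sets have a minimum spacing that depends only on $\mu$. In particular $V(\mu)$ is finite.

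**Theorem 3.3 (The ground state energy is reachable exactly in containers that tile).** *Let $\Omega$ be bounded, open and convex. Put $\vartheta(\Omega)=|\Omega|/\max_\mu V(\mu)$, where $\mu$ ranges over probability measures on $\overline\Omega$. If $\tau$ is standard and $s_n$ is tame, then*

$$
\lim_{n\to\infty}\frac{E_\Omega(n,s_n)}{E_\Omega^0(n)}=\vartheta(\Omega)^{2/d}.
$$

*The number $\vartheta(\Omega)$ is at least $1$, and at most the density of any lattice covering of $\mathbb R^d$ by $\overline\Omega$. It equals $1$ if and only if $\Omega$ tiles $\mathbb R^d$ by translations.*

*For each $\alpha<\vartheta(\Omega)^{2/d}$ there is $c>0$ such that, for large $n$ and every envelope in $\Omega$, the inequality $\mathcal T(\psi_f)\le\alpha E^0_\Omega(n)$ implies $S(f)\ge cn$.*

The limit is the same for all tame sequences, so subexponential cancellation gains nothing over polynomial cancellation. In the plane, the convex tiles are the parallelograms and the centrally symmetric hexagons. The hexagonal and body-centered cubic coverings show that the limit lies in $(1,1.21]$ for the disc and in $(1,1.29]$ for the three-dimensional ball.

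The upper bound in Theorem 3.3 comes from the corresponding result for a prescribed envelope.

**Theorem 3.4 (Exact energy for a fixed envelope).** *If $\rho$ is regular, $\tau$ is standard and $s_n$ is tame, then*

$$
\lim_{n\to\infty}n^{-1-2/d}E_\rho(n,s_n)=c_dV(\rho)^{-2/d}\in(0,\infty].
$$

Gaussian and exponential envelopes have positive Fourier transforms, so for them $V(\rho)=0$. The next theorem gives the rate of divergence. Let $\Delta_d$ be the optimal density of a sphere packing in $\mathbb R^d$.

**Theorem 3.5 (Sphere packing sets the cost of a Gaussian envelope).** *Let $\tau$ be standard and let $s_n$ be tame.*

*(a) For $\rho=\mathcal N(0,I_d)$,*

$$
E_\rho(n,s_n)\sim\frac{d}{4(d+2)}\,\Delta_d^{-2/d}\;n^{1+2/d}\log\frac n{s_n}.
$$

*(b) If $\rho$ is regular and $|\mathfrak F\rho(v)|=\Theta((1+|v|)^{-\beta})$ on all of $\mathbb R^d$ for some $\beta>d$, then*

$$
E_\rho(n,s_n)=\Theta\big(n^{1+2/d}(n/s_n)^{1/\beta}\big).
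$$

Take $d=3$ and $s_n=C_0\log n$. By Hales' theorem [19], $\Delta_3=\pi/\sqrt{18}$. The optimal energy with the Gaussian envelope of [1] is therefore asymptotic to

$$
\tfrac3{20}(18/\pi^2)^{1/3}\,n^{5/3}\log n .
$$

A harmonic oscillator ground state with the same spatial variance has kinetic energy $\Theta(n^{5/3})$. The exponential envelope $g\propto e^{-|x|}$ has $\beta=4$, and exceeds that order by the factor $(n/\log n)^{1/4}$.

To treat external potentials and interactions, we describe states in phase space. Let $\hbar=n^{-1/d}$, $\varphi(y)=\pi^{-d/4}e^{-|y|^2/2}$, and

$$
\varphi_{x,p}(y)=\hbar^{-d/4}\varphi\big((y-x)/\sqrt\hbar\big)e^{ip\cdot y/\hbar}.
$$

Let $\Psi_n$ be normalized and antisymmetric, with one-body density matrix $\gamma_n$ of trace $n$. Its Husimi function $m_n(x,p)=\langle\varphi_{x,p},\gamma_n\varphi_{x,p}\rangle$ satisfies $0\le m_n\le1$ and $\int m_n=(2\pi)^d$ [17, Lemma 2.2].

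**Definition 3.6.** The sequence $(\Psi_n)$ has *Fermi sea* $\Gamma\subset\mathbb R^d\times\mathbb R^d$ if $|\Gamma|=(2\pi)^d$ and $\int_\Gamma m_n\to(2\pi)^d$. We call $\Gamma$ a *spectral product* if, up to a null set, $\Gamma=\Omega\times K$ with $\Omega$ spectral. Here $\Omega$ need not be convex.

**Theorem 3.7 (Only spectral products avoid an exponential sign problem).**

*(a) Suppose $(\Psi_n)$ has a Fermi sea that is not a spectral product, and let $\eta>0$. There is $c>0$ such that for all large $n$, every envelope, every $1$-Lipschitz activation function and every network,*

$$
|\langle\Psi_n,\psi_f\rangle|\ge\eta\|\psi_f\|>0\quad\Longrightarrow\quad S(f)\ge cn.\tag{3.1}
$$

*(b) If $\tau$ is standard, every bounded spectral product of measure $(2\pi)^d$ is the Fermi sea of a sequence $\psi_{f_n}/\|\psi_{f_n}\|$ with polynomial width and $S(f_n)\le C_0\log n$ for large $n$.*

**Corollary 3.8 (Large atoms).** *Let $d=3$, and consider*

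$$
\sum_{j}\Big(-\nabla_j^2-\frac n{|x_j|}\Big)+\sum_{i<j}\frac1{|x_i-x_j|}
$$

*on antisymmetric functions. If $\Psi_n$ is normalized and its energy is within $o(n^{7/3})$ of the ground state energy, then (3.1) holds.*

**Remark 3.9.** The lower bounds use the network only through Lemma 4.1. They therefore allow a different $1$-Lipschitz activation function at each neuron, and integrals over neurons in place of sums. By [2, Lemma 5], a normalized function with constant overlap with the states of Corollary 3.8 thus has exponentially large anti-symmetric Barron norm. For $s_n=C_0\log n$, all our upper bounds are achieved with polynomial width.

## 4 Reduction to a single determinant

Write $u_1\wedge\dots\wedge u_n=\mathcal A(u_1\otimes\dots\otimes u_n)$. Its squared norm is the determinant of the Gram matrix $B_{ij}=\langle u_i,u_j\rangle$. For $v\in\mathbb R^d$, let $e_v(x)=g(x)e^{iv\cdot x}$. These are unit vectors with $\langle e_v,e_{v'}\rangle=\mathfrak F\rho(v-v')$. For a finite list $v=(v_j)$, put

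$$
D_\rho(v)=\det\big(\mathfrak F\rho(v_i-v_j)\big)_{ij}.
$$

This is the diagonal of the overlap kernel of [1]. For a list of length $n$, put $\mathcal E_v=e_{v_1}\wedge\dots\wedge e_{v_n}$.

By Fischer's inequality, the determinant of a positive semidefinite matrix is at most the product of the determinants of its diagonal blocks. Hence a Gram determinant of unit vectors is at most $1$, and deleting vectors cannot decrease it.

The Fourier transform of an activation function is usually singular at the origin. We avoid the singularity by permitting two exceptional orbitals.

**Lemma 4.1.** *For every bounded operator $\Pi$ on $L^2(\mathbb R^{nd})$,*

$$
\|\Pi\psi_f\|\le6\,\|f\|_{\rm path}\,\sup\|\Pi(u_1\wedge\dots\wedge u_n)\|,
$$

*where the supremum is over unit vectors such that $u_1,\dots,u_{n-2}$ are of the form $e_v$.*

*Proof.* It suffices to treat one neuron $\tau(w\cdot x+b)$ with $w\neq0$. Put $\kappa=\ell_\rho\sum_j|w_j|$ and

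$$
\sigma(z)=\frac{\tau(\kappa z+b)-\tau(b)}{\kappa(1+z^2)}.
$$

Then $|\sigma|\le|z|/(1+z^2)$ and $|\sigma'|\le3/(1+z^2)$, so $\|\sigma\|^2+\|\sigma'\|^2\le5\pi$. By Cauchy–Schwarz and Plancherel, $\sigma(z)=\int e^{i\theta z}d\mu(\theta)$ for a measure of total variation at most $\sqrt{5\pi/2}<3$. Since $\mathcal A$ annihilates constants,

$$
\psi_f=\kappa\int\mathcal A\big[g^{\otimes n}(1+z^2)e^{i\theta z}\big]\,d\mu(\theta),\qquad z=w\cdot x/\kappa .
$$

Expand $z^2=\kappa^{-2}\sum_{j,l}(w_j\cdot x_j)(w_l\cdot x_l)$. The bracket becomes a sum of product functions, each with at least $n-2$ factors of the form $e_v$. Their norms sum to at most

$$
1+\kappa^{-2}\ell_\rho^2\sum_{j,l}|w_j||w_l|=2 .
$$

Reordering the factors changes the antisymmetrization only by a sign. The triangle inequality finishes the proof. ∎

A Gram determinant that is not exponentially small forces near-orthogonality in two senses. Let $\|\cdot\|_{\rm tr}$ and $\|\cdot\|_{\rm HS}$ be the trace and Hilbert–Schmidt norms.

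**Lemma 4.2.** *Let $u_1,\dots,u_N$ be unit vectors with $\det B\ge e^{-q}$, and let $P$ be the orthogonal projection onto their span.*

*(a) $\big\|\sum_j|u_j\rangle\langle u_j|-P\big\|_{\rm tr}\le2\sqrt{Nq}$.*

*(b) For $\delta>0$, one can delete at most $2q/\delta^2$ of the vectors so that all remaining pairs satisfy $|\langle u_i,u_j\rangle|\le\delta$.*

*Proof.* (a) The vectors $\phi_j=\sum_iu_i(B^{-1/2})_{ij}$ are an orthonormal basis of the span. If $\lambda_k$ are the eigenvalues of $B$, then

$$
\sum_j\|u_j-\phi_j\|^2=2N-2\operatorname{tr}B^{1/2}=2\sum_k(1-\sqrt{\lambda_k})\le-\sum_k\log\lambda_k\le q.
$$

Now use $\big\||u_j\rangle\langle u_j|-|\phi_j\rangle\langle\phi_j|\big\|_{\rm tr}\le2\|u_j-\phi_j\|$ and Cauchy–Schwarz.

(b) Take a maximal family of disjoint pairs with $|B_{ij}|>\delta$. If it has $k$ pairs, Fischer's inequality gives $e^{-q}\le e^{-k\delta^2}$. Delete these $2k$ vectors. ∎

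A superposition of determinants can have a lower expected energy than any of its terms. We handle this by working with a spectral projection, to which the triangle inequality applies.

**Proposition 4.3.** *Let $A$ be an operator on $L^2(\mathbb R^d)$ with $0\le A\le L$, where $L>0$. Let $\mathbf A=\sum_{j=1}^nA_j$, where $A_j$ acts on particle $j$, and let $\Pi=\mathbf 1(\mathbf A\le a)$. Suppose*

$$
\|\Pi\psi_f\|\ge e^{-s}\|f\|_{\rm path}>0
$$

*with $s\ge0$, and put $q=2s+4$. Then there is a list $v=(v_1,\dots,v_{n-2})$ with*

$$
D_\rho(v)\ge e^{-q},\qquad\sum_{j=1}^{n-2}\langle e_{v_j},Ae_{v_j}\rangle\le a+3L\sqrt{nq}.
$$

*Proof.* Since $6<e^2$, Lemma 4.1 gives unit vectors with $u_j=e_{v_j}$ for $j\le n-2$ and

$$
\|\Pi(u_1\wedge\dots\wedge u_n)\|^2\ge e^{-q}.
$$

Write $u_1\wedge\dots\wedge u_n=\sqrt{\det B}\,\Phi$, where $\Phi=\phi_1\wedge\dots\wedge\phi_n$ has orthonormal orbitals. Both $\det B$ and $\|\Pi\Phi\|^2$ are at most $1$, so both are at least $e^{-q}$.

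Let $\bar a=\sum_j\langle\phi_j,A\phi_j\rangle$. For $t\ge0$, Hadamard's inequality and Hoeffding's lemma give

$$
\langle\Phi,e^{-t\mathbf A}\Phi\rangle=\det\big(\langle\phi_i,e^{-tA}\phi_j\rangle\big)\le\prod_j\langle\phi_j,e^{-tA}\phi_j\rangle\le e^{-t\bar a+nt^2L^2/8}.
$$

If $\bar a>a$, use $\Pi\le e^{t(a-\mathbf A)}$ and optimize over $t$ to get

$$
e^{-q}\le\|\Pi\Phi\|^2\le e^{-2(\bar a-a)^2/(nL^2)}.
$$

So in all cases $\bar a\le a+L\sqrt{nq}$. By Lemma 4.2(a), $\sum_j\langle u_j,Au_j\rangle\le\bar a+2L\sqrt{nq}$. Finally, delete $u_{n-1}$ and $u_n$. ∎

## 5 Properties of the orthogonal volume

In this section $\mu$ is a probability measure and $\nu=(2\pi)^{-d}V(\mu)$. The first two lemmas identify $\nu$ as the largest density of an orthogonal set.

**Lemma 5.1.** *Let $\mu_n\to\mu$ weakly, $\delta_n\to0$ and $R_n\to\infty$. Let $J$ be a bounded set whose boundary has measure zero. Every $\delta_n$-orthogonal set for $\mu_n$ has at most $(\nu|J|+o(1))R_n^d$ points in any translate of $R_nJ$. Moreover, $\limsup V(\mu_n)\le V(\mu)$.*

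*Proof.* Fix $L$. We claim that for large $n$, such a set has at most $N_\mu(L)$ points in any translate of $[0,L]^d$. Otherwise, after translating and passing to a subsequence, $N_\mu(L)+1$ such points converge in $[0,L]^d$. Since $\mathfrak F\mu_n\to\mathfrak F\mu$ locally uniformly, the differences of the limit points are zeros of $\mathfrak F\mu$. The limit points are then distinct and orthogonal, a contradiction.

Cover $R_nJ$ by $(|J|+o(1))R_n^d/L^d$ cubes and take the infimum over $L$ to get the first assertion. The claim with $\delta_n=0$ gives the second. ∎

**Lemma 5.2.** *For every Borel function $h\ge0$,*

$$
\sup_{\Lambda\text{ orthogonal}}\ \sum_{v\in\Lambda}h(v)\ge\nu\int h .
$$

*Proof.* By truncation, assume that $h$ is bounded and supported in $[-R,R]^d$. Take an orthogonal set $\Lambda\subset[0,L]^d$ with at least $\nu L^d$ points. The function $\xi\mapsto\sum_{v\in\Lambda}h(v-\xi)$ has integral at least $\nu L^d\int h$, and it vanishes outside a cube of side $L+2R$. Translates of $\Lambda$ are orthogonal, so we may let $L\to\infty$. ∎

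**Lemma 5.3.** *(a) If $V(\mu)>0$, then $\mu$ has a density bounded by $1/V(\mu)$.*

*(b) If $\mu$ is uniform on a set $\Omega$ of finite positive measure and $V(\mu)\ge|\Omega|$, then $\Omega$ is spectral.*

*Proof.* (a) For a Borel set $E$ and an orthogonal set $\Lambda$, Bessel's inequality gives $\sum_{v\in\Lambda}|\mathfrak F(1_E\mu)(v)|^2\le\mu(E)$. By Lemma 5.2,

$$
\nu\int|\mathfrak F(1_E\mu)|^2\le\mu(E).
$$

Taking $E=\mathbb R^d$ shows that $\mu$ has a density $\rho\in L^2$. Plancherel's identity then gives $V(\mu)\int_E\rho^2\le\int_E\rho$ for all $E$, which is the claim.

(b) Put $F=|\mathfrak F\mu|^2$, so that $\nu\int F=V(\mu)/|\Omega|\ge1$. For an orthogonal set $\Lambda$, Bessel's inequality for $e^{i\xi\cdot x}$ reads

$$
\sum_{v\in\Lambda}F(v-\xi)\le1.\tag{5.1}
$$

Let $h$ be the convolution of $F$ with the standard Gaussian density. By Lemma 5.2 there are orthogonal sets $\Lambda_k$ with $\liminf_k\sum_{v\in\Lambda_k}h(v)\ge1$. They are uniformly separated, so a subsequence converges locally to an orthogonal set $\Lambda$.

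The function $h$ is continuous. Because $F\in L^1$, the suprema of $h$ over the cubes of the unit grid are summable. We may therefore pass to the limit and obtain $\sum_{v\in\Lambda}h(v)\ge1$.

This sum is the Gaussian average of the left side of (5.1), so equality holds in (5.1) for almost every $\xi$. The closed span of $\{e^{iv\cdot x}:v\in\Lambda\}$ then contains $e^{i\xi\cdot x}$ for almost every $\xi$, and so equals $L^2(\Omega)$. ∎

## 6 Energy bounds from point configurations

### 6.1 Lower bound

In the next proposition, $n$ may run through a subsequence.

**Proposition 6.1.** *Let $f_n$ be networks with envelopes $\rho^{(n)}$ and $S(f_n)\le s_n$, where $1\le s_n=o(n)$. Let $\delta_n,R_n>0$, with $s_n/\delta_n^2=o(n)$. Suppose that for each fixed $t\in(0,1]$, every $\delta_n$-orthogonal set for $\rho^{(n)}$ has at most $(t^d+o(1))n$ points in any closed ball of radius $tR_n$. Then*

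$$
\mathcal T(\psi_{f_n})\ge\Big(\frac d{d+2}-o(1)\Big)nR_n^2 .
$$

*Proof.* We drop the index $n$ and assume that $\mathcal T=\mathcal T(\psi_f)$ is finite. Fix $\epsilon>0$. Take $A=\min(-\nabla^2,R^2)$ and $a=(1+\epsilon)\mathcal T$. Markov's inequality gives

$$
\|\mathbf 1(\mathbf A\le a)\psi_f\|^2\ge\frac\epsilon{1+\epsilon}\|\psi_f\|^2 .
$$

So Proposition 4.3 applies with $q=2s+O_\epsilon(1)$. After the deletions of Lemma 4.2(b), we have a $\delta$-orthogonal set $\Lambda$ of $n-o(n)$ points with

$$
(1+\epsilon)\mathcal T+o(nR^2)\ \ge\ \sum_{v\in\Lambda}\langle e_v,Ae_v\rangle=\int|\hat g(\xi)|^2\sum_{v\in\Lambda}\min(|v+\xi|^2,R^2)\,d\xi .
$$

Here $\hat g$ is the unitary Fourier transform, so $|\hat g|^2$ is a probability density. By the hypothesis and Fatou's lemma, uniformly in $\xi$,

$$
\begin{aligned}
\sum_{v\in\Lambda}\min(|v+\xi|^2,R^2)&=R^2\int_0^12t\,\#\{v\in\Lambda:|v+\xi|>tR\}\,dt\\
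&\ge nR^2\Big(\int_0^12t(1-t^d)\,dt-o(1)\Big).
\end{aligned}
$$

The last integral equals $d/(d+2)$. Let $\epsilon\to0$. ∎

### 6.2 Upper bound

For orbitals in $H^1$, let $G_{ij}=\langle\nabla u_i,\nabla u_j\rangle$. Löwdin's formula [15] states that

$$
\|\nabla(u_1\wedge\dots\wedge u_n)\|^2=\operatorname{tr}(\operatorname{adj}(B)\,G).\tag{6.1}
$$

A plane-wave determinant can be realized by a network with any standard activation function. We prove this in Appendix A.

**Lemma 6.2.** *There is an absolute constant $C_1$ with the following property. Let $\tau$ be standard, let $\rho$ be an envelope, and let $n\ge n_0(\tau,\rho)$. For $v\in\mathbb R^{nd}$ with $1\le|v|\le n^3$ and for $0<\epsilon\le1$, there is a network with width and path norm at most $(n/\epsilon)^{C_1}$ such that $\|\psi_f-\mathcal E_v\|\le\epsilon$. If $\rho$ is regular, the same holds in the $H^1$ norm.*

We fix $C_0=2C_1+1$.

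**Proposition 6.3.** *Let $\tau$ be standard, $\rho$ regular and $s_n$ tame. Let $v=v^{(n)}\in\mathbb R^{nd}$ satisfy $1\le|v|\le n^3$. Suppose the Gram matrix $B$ of the $e_{v_j}$ satisfies $\|B-I\|_{\rm op}\to0$ and $\|B-I\|_{\rm HS}^2\le s_n/C_0$. Then*

$$
E_\rho(n,s_n)\le(1+o(1))\big(|v|^2+n\|\nabla g\|^2\big).
$$

*Proof.* Since $g$ is real, $\operatorname{tr}G=|v|^2+n\|\nabla g\|^2$. By (6.1),

$$
\mathcal T(\mathcal E_v)=\operatorname{tr}(B^{-1}G)\le(1+o(1))\operatorname{tr}G .
$$

Put $\epsilon=e^{-s_n/C_0}\le1/n$. We have $\operatorname{tr}B=n$, and $\log\lambda\ge(\lambda-1)-(\lambda-1)^2$ for $|\lambda-1|\le\frac12$. Hence $\det B\ge\epsilon$, that is, $\|\mathcal E_v\|\ge\sqrt\epsilon$.

Apply Lemma 6.2 in $H^1$ with this $\epsilon$. The error is $o(\|\mathcal E_v\|)$, so $\mathcal T(\psi_f)\le(1+o(1))\operatorname{tr}G$. For large $n$ we also have $\|\psi_f\|\ge\epsilon$ and $\|f\|_{\rm path}\le\epsilon^{-2C_1}$, so $S(f)\le s_n$. ∎

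## 7 Proofs of Theorems 3.3 and 3.4

For $V>0$, define $R_n(V)$ by $V\omega_dR_n(V)^d=(2\pi)^dn$. Then

$$
\tfrac d{d+2}\,nR_n(V)^2=c_dV^{-2/d}n^{1+2/d}.\tag{7.1}
$$

Suppose that, along a subsequence, $\rho^{(n)}\to\mu$ weakly and $S(f_n)\le s_n$ with $1\le s_n=o(n)$. Let $V\ge V(\mu)$ be positive. By Lemma 5.1, Proposition 6.1 applies with $\delta_n=(s_n/n)^{1/4}$ and $R_n=R_n(V)$. It gives

$$
\liminf n^{-1-2/d}\,\mathcal T(\psi_{f_n})\ge c_dV^{-2/d}.\tag{7.2}
$$

*Proof of Theorem 3.4.* The lower bound is (7.2) with $\rho^{(n)}=\rho$ and $V\downarrow V(\rho)$.

For the upper bound, assume $V(\rho)>0$ and let $R=R_n(V(\rho))$. Lemma 5.2, applied to the indicator of the ball of radius $R$, gives an orthogonal set $\{v_1,\dots,v_n\}$ in that ball. By Lemma 5.1 for an annulus, at most $(1-t^d+o(1))n$ of these points have $|v_j|>tR$. Hence

$$
|v|^2=R^2\int_0^12t\,\#\{j:|v_j|>tR\}\,dt\le\Big(\frac d{d+2}+o(1)\Big)nR^2 .
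$$

Here $B=I$, so Proposition 6.3 and (7.1) finish the proof. ∎

*Proof of Theorem 3.3.* The probability measures on $\overline\Omega$ form a weakly compact set, and $V$ is upper semicontinuous by Lemma 5.1. So the maximum $V_*$ is attained at some $\mu_*$. Lemma 5.3(a) gives $V_*\le|\Omega|$, so $\vartheta(\Omega)\ge1$.

*Coverings and tilings.* Suppose $\overline\Omega+\mathsf L=\mathbb R^d$ for a lattice $\mathsf L$. Then $\overline\Omega$ contains a Borel fundamental domain of $\mathsf L$. The lattice $2\pi\mathsf L^*$ is orthogonal for the uniform measure on this domain, and it has density $(2\pi)^{-d}\det\mathsf L$. Averaging over its translates gives $V_*\ge\det\mathsf L>0$. Thus $\vartheta(\Omega)\le|\Omega|/\det\mathsf L$, which is the density of the covering.

If $\Omega$ tiles, then it tiles by a lattice [9], and so $\vartheta(\Omega)=1$. Conversely, suppose $V_*=|\Omega|$. By Lemma 5.3(a), $\mu_*$ has density at most $1/|\Omega|$, so it is uniform on $\Omega$. By Lemma 5.3(b), $\Omega$ is spectral, and it tiles by [8].

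*Lower bound.* Every subsequence of envelopes in $\Omega$ has a further subsequence that converges weakly. So (7.2) holds with $V=V_*$ whenever $S(f_n)\le o(n)$. By (2.1), the energy ratio then has lower limit at least $\vartheta(\Omega)^{2/d}$. This also proves the last assertion of the theorem, since its failure would give a subsequence with $S(f_n)\le o(n)$ and ratio at most $\alpha$.

*Upper bound.* Contract $\mu_*$ by the factor $1-\epsilon$ towards a point of $\Omega$. The resulting measure $\mu_\epsilon$ has compact support in $\Omega$, and $V(\mu_\epsilon)=(1-\epsilon)^dV_*$.

Let $\rho=\mu_\epsilon*\zeta^2$, where $\zeta\in C_c^\infty$ is real, $\|\zeta\|=1$, and the support of $\zeta$ is close enough to $0$ that $\rho$ is supported in $\Omega$. By Cauchy–Schwarz,

$$
|\nabla\rho|^2\le4\rho\,(\mu_\epsilon*|\nabla\zeta|^2).
$$

So $\sqrt\rho$ is Lipschitz and $\rho$ is regular. Every zero of $\mathfrak F\mu_\epsilon$ is a zero of $\mathfrak F\rho$, so $V(\rho)\ge(1-\epsilon)^dV_*$. Apply Theorem 3.4 and let $\epsilon\to0$. ∎

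## 8 Proof of Theorem 3.5

We use two standard facts about $\Delta_d$ (see [20]). The largest $1$-separated subset of a ball of radius $R$ has $(\Delta_d+o(1))(2R)^d$ points as $R\to\infty$. Periodic packings have densities arbitrarily close to $\Delta_d$.

Given $r=r_n>0$, put $R_n=\frac r2(n/\Delta_d)^{1/d}$ and

$$
U_n(r)=\frac d{d+2}\,nR_n^2=\frac d{4(d+2)}\Delta_d^{-2/d}n^{1+2/d}r^2 .
$$

By the first fact, an $r$-separated set has at most $(t^d+o(1))n$ points in a ball of radius $tR_n$. Suppose that $s_n/\delta_n^2=o(n)$ and that all $\delta_n$-orthogonal sets are $r$-separated. Proposition 6.1 then gives

$$
E_\rho(n,s_n)\ge(1-o(1))\,U_n(r).\tag{8.1}
$$

In the other direction, fix $\epsilon\in(0,1)$. Take a periodic packing of nearly optimal density, scale it so that the spheres have diameter $r$, and select the $n$ centers nearest the origin. For large $n$ this gives an $r$-separated list with

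$$
|v|^2\le(1+\epsilon)\,U_n(r).\tag{8.2}
$$

Each point of the list has $O(k^d)$ others within distance $kr$.

*Proof of (a).* Here $\mathfrak F\rho(v)=e^{-|v|^2/2}$. For the lower bound, take $r^2=(1-\epsilon)\log(n/s_n)$ and $\delta_n=e^{-r^2/2}$. Then $\delta_n$-orthogonal means $r$-separated, and $s_n/\delta_n^2=n(s_n/n)^\epsilon=o(n)$. So (8.1) applies.

For the upper bound, use (8.2) with $r^2=(1+\epsilon)\log(n/s_n)$, which tends to infinity. The rows of $B-I$ have absolute sums $O(e^{-r^2/2})$. Hence

$$
\|B-I\|_{\rm op}\to0,\qquad\|B-I\|_{\rm HS}^2=O(ne^{-r^2})=o(s_n).
$$

Apply Proposition 6.3, and let $\epsilon\to0$ in both bounds. ∎

*Proof of (b).* For the upper bound, use (8.2) with $r=M(n/s_n)^{1/(2\beta)}$. The list lies in a scaled copy of a fixed periodic set and $\beta>d$, so the rows of $B-I$ have absolute sums $O(r^{-\beta})$. Thus $\|B-I\|_{\rm op}\to0$ and $\|B-I\|^2_{\rm HS}=O(M^{-2\beta}s_n)$. Proposition 6.3 applies when $M$ is a large constant.

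For the lower bound, suppose that along a subsequence

$$
E_\rho(n,s_n)=\epsilon_n\,n^{1+2/d}(n/s_n)^{1/\beta},\qquad\epsilon_n\to0 .
$$

Choose $M_n\to\infty$ so slowly that $\delta_n^2:=M_ns_n/n\to0$ and $\epsilon_nM_n^{1/\beta}\to0$. Every $\delta_n$-orthogonal set is $c\,\delta_n^{-1/\beta}$-separated for a constant $c>0$. Then (8.1) bounds $\epsilon_nM_n^{1/\beta}$ away from zero, a contradiction. ∎

## 9 Proof of Theorem 3.7

For a set $\Gamma$ of measure $(2\pi)^d$, define

$$
Q=(2\pi\hbar)^{-d}\int_\Gamma|\varphi_{x,p}\rangle\langle\varphi_{x,p}|\,dx\,dp .
$$

The same integral over all of phase space is the identity. So $0\le Q\le1$, and $\operatorname{tr}Q=n$. A sequence has Fermi sea $\Gamma$ exactly when $\operatorname{tr}(Q\gamma_n)=n-o(n)$.

*Proof of (a).* Suppose the conclusion fails. Along a subsequence there are then envelopes $\rho^{(n)}=g_n^2$ and networks with $S(f_n)\le o(n)$ and normalized overlap at least $\eta$. We show that the Fermi sea $\Gamma$ is a spectral product.

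*Step 1: $Q$ is close to a sum of plane-wave projections.* Take $A=1-Q$, so that $\langle\Psi_n,\mathbf A\Psi_n\rangle=o(n)$. By Markov's inequality there is $a=o(n)$ such that $\Pi=\mathbf 1(\mathbf A\le a)$ satisfies $\|\Psi_n-\Pi\Psi_n\|\to0$. Then

$$
\|\Pi\psi_{f_n}\|\ge|\langle\Pi\Psi_n,\psi_{f_n}\rangle|\ge(\eta-o(1))\|\psi_{f_n}\|.
$$

Proposition 4.3 gives $v_1,\dots,v_{n-2}$ and $q=o(n)$ with $D_{\rho^{(n)}}(v)\ge e^{-q}$, such that

$$
W=\sum_j|e_{v_j}\rangle\langle e_{v_j}|\qquad\text{satisfies}\qquad\operatorname{tr}(W(1-Q))=o(n).
$$

Let $P$ project onto the span of the $e_{v_j}$. By Lemma 4.2(a), $\|W-P\|_{\rm tr}=o(n)$. Hence $\operatorname{tr}(P(1-Q))=o(n)$. Since $\operatorname{tr}Q-\operatorname{tr}P=2$, also $\operatorname{tr}((1-P)Q)=o(n)$. From $P-Q=P(1-Q)-(1-P)Q$ we get

$$
\|P-Q\|_{\rm tr}\le\|P\|_{\rm HS}\|P(1-Q)\|_{\rm HS}+\|(1-P)Q^{1/2}\|_{\rm HS}\|Q^{1/2}\|_{\rm HS}=o(n).
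$$

Therefore $\|W-Q\|_{\rm tr}=o(n)$.

*Step 2: $\Gamma$ is a product.* Fix $z\in\mathbb R^d$. For a trace class operator $M$, the shifted diagonal $y\mapsto M(y+\hbar z,y)$ is defined through the singular value decomposition, and its $L^1$ norm is at most $\|M\|_{\rm tr}$. For $W$,

$$
\tfrac1nW(y+\hbar z,y)=\chi_n(z)\,g_n(y+\hbar z)g_n(y),\qquad\chi_n(z)=\tfrac1n\sum_je^{i\hbar v_j\cdot z}.
$$

For $Q$, let $\Gamma_x=\{p:(x,p)\in\Gamma\}$ and $F_z(x)=(2\pi)^{-d}\int_{\Gamma_x}e^{ip\cdot z}dp$. Then

$$
\tfrac1nQ(y+\hbar z,y)=(k_\hbar*F_z)(y),\qquad k_\hbar(u)=\hbar^{-d/2}\varphi\big(u/\sqrt\hbar+\sqrt\hbar z\big)\,\varphi\big(u/\sqrt\hbar\big).
$$

The kernels $k_\hbar$ are an approximate identity. By Step 1,

$$
\chi_n(z)\,g_n(\cdot+\hbar z)\,g_n\to F_z\quad\text{in }L^1.\tag{9.1}
$$

At $z=0$ this says that $\rho^{(n)}\to\rho:=F_0$ in $L^1$. Hence $g_n\to\sqrt\rho$ in $L^2$, and $g_n(\cdot+\hbar z)g_n\to\rho$ in $L^1$ for every $z$. Now (9.1) gives

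$$
\chi_n(z)\to\chi(z):=\int F_z,\qquad F_z=\chi(z)\rho\quad\text{almost everywhere}.
$$

Use this for all $z\in\mathbb Q^d$, and note that $\chi$ is continuous. For almost every $x$ in $\Omega=\{\rho>0\}$, the uniform distribution on $\Gamma_x$ then has characteristic function $\chi$. These fibers therefore agree with a single set $K$ up to null sets. Thus $\Gamma=\Omega\times K$, $|\Omega||K|=(2\pi)^d$, and $\rho$ is uniform on $\Omega$.

*Step 3: $\Omega$ is spectral.* By Lévy's continuity theorem, the empirical distribution of the points $\hbar v_j$ tends to the uniform distribution on $K$. By Lemma 4.2(b), deleting $o(n)$ of the $v_j$ leaves a $\delta_n$-orthogonal set for $\rho^{(n)}$, where $\delta_n=(q/n)^{1/4}\to0$.

Given $\epsilon>0$, the Lebesgue density theorem provides a cube $J$ with $|J\cap K|\ge(1-\epsilon)|J|$. Counting the remaining points in $\hbar^{-1}J$ and using Lemma 5.1 gives

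$$
(1-\epsilon)\frac{|J|}{|K|}\le(2\pi)^{-d}V(\rho)\,|J|.
$$

Hence $V(\rho)\ge|\Omega|$, and $\Omega$ is spectral by Lemma 5.3(b). ∎

*Proof of (b).* Let $\Gamma=\Omega\times K$ and let $\rho$ be uniform on $\Omega$. Let $\Lambda$ be the frequency set of an orthogonal basis of exponentials for $L^2(\Omega)$. Such a set has uniform density $(2\pi)^{-d}|\Omega|=1/|K|$ [10, 11].

Approximating $K$ by finite unions of cubes and diagonalizing, we can choose distinct $v_1,\dots,v_n\in\Lambda$ such that the points $\hbar v_j$ stay bounded and their empirical distribution tends to the uniform distribution on $K$.

The determinant $\mathcal E_v$ is normalized, and its Husimi function is

$$
m_n(x,p)=\sum_j|\langle\varphi_{x,p-\hbar v_j},g\rangle|^2 .
$$

So $(2\pi)^{-d}m_n$ is the convolution in $p$ of this empirical distribution with the probability density $(2\pi\hbar)^{-d}|\langle\varphi_{x,p},g\rangle|^2$. The two marginals of that density tend to $\rho$ and to the point mass at $0$. Thus $m_n\to1_\Gamma$ weakly as measures. Since $0\le m_n\le1$, it follows that $\int_\Gamma m_n\to|\Gamma|$.

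Apply Lemma 6.2 with $\epsilon=1/n$. The resulting networks have polynomial width, and $S\le C_0\log n$ for large $n$. The Fermi sea is unchanged, because $\frac1n\operatorname{tr}(Q\gamma_n)$ is the expectation of an operator of norm at most $1$. ∎

*Proof of Corollary 3.8.* Take $n^{-1/3}$ as the unit of length, which preserves overlaps and $S$. The Hamiltonian becomes $n^{4/3}$ times

$$
\sum_j\big(-\hbar^2\nabla_j^2-|x_j|^{-1}\big)+\frac1n\sum_{i<j}|x_i-x_j|^{-1}.
$$

Fournais, Lewin and Solovej [17, Theorem 1.3 and Example 1.4] prove the following for states within $o(n)$ of the ground state energy of this operator. Their Husimi functions converge, against every integrable test function, to the indicator of

$$
\Gamma=\{(x,p):|p|^3\le6\pi^2\rho_{\rm TF}(x)\}.
$$

Here $\rho_{\rm TF}$ is the Thomas–Fermi density of the neutral atom, which has mass $1$. So $\Gamma$ is their Fermi sea. It is not a product, since $\rho_{\rm TF}$ diverges like $|x|^{-3/2}$ at the nucleus [18]. Theorem 3.7(a) applies. ∎

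## 10 Conclusion

At random initialization, the sign problem of an antisymmetrized two-layer network depends on the smoothness of the activation function [1]. Once the weights are optimized, all standard activation functions obey the same energy laws, and these laws are geometric. The ground state energy in a convex container is reachable with subexponential cancellation exactly when the container tiles. A Gaussian envelope has a cost fixed by sphere packing, and large atoms require exponential cancellation with any envelope.

Our lower bounds concern a layer that acts on the particle coordinates with one shared envelope. They do not cover backflow transformations or orbital-dependent envelopes, and they give a reason to use them. They also measure cancellation against the path norm, so they do not bound $\|\mathcal Af\|_\rho/\|f\|_\rho$ alone when the weights are exponentially large.

The exponential rates come from compactness and are not explicit. We have not evaluated $\vartheta(\Omega)$ for any container that does not tile. It would be interesting to know whether for the disc it equals the covering density $2\pi/\sqrt{27}$.

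## Appendix A. Realizing a plane-wave determinant by a network

We prove Lemma 6.2. The operator $\mathcal A$ has norm $\sqrt{n!}$, so it is not enough to approximate a plane wave to polynomial accuracy before antisymmetrizing.

Let $X=H^1(\mathbb R^{nd})$ if $\rho$ is regular, and $X=L^2(\mathbb R^{nd})$ otherwise. We write $\mathrm{poly}(n)$ for a bound $Cn^k$, where $k$ is absolute and $C$ depends only on $\tau$ and $\rho$.

**A three-neuron bump.** Let $\sigma(y)=\tau(y+1)-2\tau(y)+\tau(y-1)$. This is the convolution of $\tau''$ with $(1-|y|)_+$. So $\mathfrak F\sigma$ is continuous, is not identically zero, and satisfies $|\mathfrak F\sigma(\theta)|\le C/(1+\theta^2)$. Fix $\theta_0\ne0$ with $\mathfrak F\sigma(\theta_0)\neq0$, and put $w=v/\theta_0$. Then

$$
Y_b:=g^{\otimes n}\mathcal A[\sigma(w\cdot x-b)]=\frac1{2\pi}\int\mathfrak F\sigma(\theta)\,e^{-i\theta b}\,\mathcal E_{\theta w}\,d\theta .\tag{A.1}
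$$

**Bounds on determinants.** For unit vectors, $\operatorname{tr}B=n$. By the arithmetic–geometric mean inequality, every eigenvalue of $\operatorname{adj}(B)$ is at most $(n/(n-1))^{n-1}\le e$. With (6.1), this gives $\|\mathcal Au\|_X\le2\|u\|_X$ for every product function $u$.

The function $\mathcal E_{\theta w}$ is one antisymmetrized product. Its $\theta$-derivative is a sum of $n$ of them, each with an extra factor $iw_j\cdot x_j$. In the regular case $xg\in H^1$. In both cases, therefore,

$$
\|\mathcal E_{\theta w}\|_X+\|\partial_\theta\mathcal E_{\theta w}\|_X\le\mathrm{poly}(n)(1+|\theta|).\tag{A.2}
$$

**A bound on the bump.** We claim that $\|Y_b\|_X\le\mathrm{poly}(n)$ uniformly in $b$. In $L^2$ this follows from (A.1) and $\|\mathcal E_{\theta w}\|\le1$.

In $H^1$, split (A.1) at $|\theta|=n!$. By (A.2), the low frequencies contribute at most $\mathrm{poly}(n)\log(n!)=\mathrm{poly}(n)$. The high frequencies contribute $g^{\otimes n}\mathcal A[h(w\cdot x-b)]$, where

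$$
\|h\|_\infty\le C/n!,\qquad\|h'\|_{L^2(\mathbb R)}^2\le C/n! .
$$

Every one-dimensional marginal of $\rho$ has density at most $\|\nabla\rho\|_{L^1}\le2\|\nabla g\|$. Some $j$ has $|w_j|\ge|w|/\sqrt n$, and $|w|\ge1/|\theta_0|$. So under $\rho^{\otimes n}$, the variable $w\cdot x$ has density at most $C\sqrt n$. The product rule now gives

$$
\|g^{\otimes n}h(w\cdot x-b)\|_{H^1}^2\le\mathrm{poly}(n)/n! .
$$

Applying $\mathcal A$ multiplies the squared norm by at most $n!$, which proves the claim.

**Averaging over the bias.** Let $b\sim\mathcal N(0,R^2)$, and put

$$
c_R=\frac1{2\pi}\int\mathfrak F\sigma(\theta)\,e^{-R^2(\theta-\theta_0)^2/2}\,d\theta .
$$

For $R\ge R_0(\tau)$ we have $|c_R|^{-1}\le CR$. Let $Z=c_R^{-1}e^{i\theta_0b}Y_b$. By (A.1),

$$
\mathbb EZ-\mathcal E_v=\frac1{2\pi c_R}\int\mathfrak F\sigma(\theta)\,e^{-R^2(\theta-\theta_0)^2/2}\,(\mathcal E_{\theta w}-\mathcal E_{\theta_0w})\,d\theta .
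$$

By (A.2), the right side has $X$-norm at most $\mathrm{poly}(n)/R$. Choose $R=\mathrm{poly}(n)/\epsilon$ so that this is at most $\epsilon/2$.

Since $X$ is a Hilbert space, the average of $M$ independent copies of $Z$ has mean squared distance at most $\mathrm{poly}(n)R^2/M$ from $\mathbb EZ$. For $M=\mathrm{poly}(n)/\epsilon^4$, some realization of the average is within $\epsilon/2$ of $\mathbb EZ$. That realization is $\psi_f$ for a network of width $3M$ with

$$
\|f\|_{\rm path}\le4\ell_\rho|c_R|^{-1}\sqrt n\,|w|\le\mathrm{poly}(n)/\epsilon .
$$

For $n\ge n_0(\tau,\rho)$, both the width and the path norm are at most $(n/\epsilon)^{C_1}$ with $C_1$ absolute. ∎
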